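# A SHORT CONVERGENCE PROOF FOR STOCHASTIC APPROXIMATION WITH DETERMINISTIC PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiong, Wang, and Fu (2002) proved a.s. convergence of one-simulation and two-simulation stochastic approximation with balanced periodic perturbations, assuming bounded iterates, a stable minimizer, and sample-path conditions on the gains and the noise. We give a short proof under their hypotheses. A single modification of the squared error satisfies a one-step contraction inequality, so no convergence theorem for stochastic approximation is needed. For power-law gains, martingale noise, and a smooth objective with enough curvature at the minimizer, the same method reduces their asymptotic normality results to the martingale central limit theorem. It also supplies terms missing from the published formula for the asymptotic mean.

## 1 INTRODUCTION

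Randomized-direction methods (Kushner and Clark 1978; Spall 1992, 1997) minimize a function of $p$ variables with one or two simulations per iteration, whatever the value of $p$. Xiong, Wang, and Fu (2002), abbreviated XWF, showed that a deterministic cycle can replace the random directions. Their central result, Proposition 2.3, is convergence of the one-simulation algorithm. The difficulty is that each update contains an oscillating term of order $a_n/c_n$, much larger than the gradient step of order $a_n$.

XWF split the error into four sequences and verify a noise condition for each, twice using a lemma that bounds weighted sums over time windows. They then apply the theorem of Wang, Chong, and Kulkarni (1996, 1997), which provides both convergence and the equivalence of five noise conditions. Direct deterministic proofs of general convergence theorems of this kind appear in Kulkarni and Horn (1996) and Karandikar and Rao (2024); they leave the noise condition to be verified. Later work on deterministic perturbations treats other settings. Chandramouli et al. (2017) assume martingale noise and bounded second derivatives, sum over cycles, and invoke the ODE method. Prashanth et al. (2018) hold the iterate fixed during each cycle. Lauand and Meyn (2026) study one-simulation algorithms with random probes, exact observations, and a nonvanishing perturbation size.

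Our proof examines one iteration only. We add a vanishing vector to the iterate to cancel the oscillation and the noise. We then add a vanishing scalar to its squared norm to cancel the remaining error. The result contracts at every step up to a negligible amount. Time windows, the equivalence of noise conditions, and the general convergence theorem all drop out, and what remains is the mean value theorem, the product rule for differences, and a two-line lemma.

The devices themselves are classical. Such corrections are the perturbed state and perturbed Lyapunov function methods (Kushner and Yin 2003). The partial sums we use solve a periodic Poisson equation, as in Benveniste, Métivier, and Priouret (1990) and, for deterministic probing, Lauand and Meyn (2022). The product rule is the one-step form of the summation by parts in XWF, and our bound on the increments of the objective is theirs. Subtracting accumulated noise to obtain a one-step inequality is also used by Chandak (2026). Proving normality by comparison with a linear recursion goes back to Sacks (1958) and Fabian (1968). The contribution here is a choice of corrections that makes the whole argument short.

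Section 2 states the results, keeping the proposition numbers of XWF. Section 3 discusses the asymptotic mean for sequences built from orthogonal arrays, and Section 4 concludes. The Appendix contains the proofs.

## 2 A.S. CONVERGENCE AND ASYMPTOTIC NORMALITY

Let $L:\mathbb R^p\to\mathbb R$ satisfy the following conditions.

**(A1)** The gradient $g=\nabla L$ exists and is uniformly continuous.

**(A2)** There is a point $\theta^*$ with $g(\theta^*)=0$ such that, for each $\delta>0$ and some $h_\delta>0$,
$$g(\theta)^T(\theta-\theta^*)\ge h_\delta\|\theta-\theta^*\|^2\quad\text{whenever }\|\theta-\theta^*\|\ge\delta .$$

The gains $a_n$ and $c_n$ are positive, and $b_n=a_n/c_n$. Throughout, $a_n,b_n,c_n\to0$ and $\sum a_n=\infty$. We write $\Delta x_n=x_{n+1}-x_n$. Given deterministic vectors $d_n,r_n\in\mathbb R^p$ and observations $y_n^\pm=L(\theta_n\pm c_nd_n)+e_n^\pm$, the two algorithms and their effective noises are

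$$\theta_{n+1}=\theta_n-b_n\,y_n^+\,r_n,\qquad e_n=e_n^+, \tag{1}$$

$$\theta_{n+1}=\theta_n-b_n\,\frac{y_n^+-y_n^-}{2}\,r_n,\qquad e_n=\frac{e_n^+-e_n^-}{2}. \tag{2}$$

We use one noise condition on a scalar or vector sequence $\{\xi_n\}$.

**(B)** $a_n\xi_n=\Delta w_n+o(a_n)$ for some sequence $w_n\to0$.

Condition (B) is preserved by addition. It holds if $\xi_n\to0$, and also if $\sum a_n\xi_n$ converges (take $w_n=-\sum_{i\ge n}a_i\xi_i$). It restates condition (B4) of XWF, which asks that $\xi_n$ be a sum of sequences of these two kinds. XWF list five equivalent forms (B1–5). For readers who start from another form, the equivalence is checked at the end of the Appendix.

The following standard theorem is the only substantial result we import, and it is used only for normality. It follows from Corollary 3.1 of Hall and Heyde (1980) by the Cramér–Wold device.

**Theorem 2.1** (martingale central limit theorem): *Let $\{\mathcal F_i\}$ be a filtration. Let $\xi_{n,i}$, $i<n$, be square-integrable, $\mathcal F_{i+1}$-measurable vectors with $E(\xi_{n,i}\mid\mathcal F_i)=0$. Suppose that $\sum_iE(\xi_{n,i}\xi_{n,i}^T\mid\mathcal F_i)$ tends in probability to a constant matrix $\Sigma$, and that $\sum_iE\|\xi_{n,i}\|^{2+2\nu}\to0$ for some $\nu>0$. Then $\sum_i\xi_{n,i}\to N(0,\Sigma)$ in distribution.*

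We also use an elementary fact of the type introduced by Chung (1954).

**Lemma 2.2:** *Let $0<s_n\to0$ and $\sum s_n=\infty$. If real numbers $V_n$ satisfy $V_{n+1}\le(1-s_n)V_n+o(s_n)$, then $\limsup V_n\le0$.*

*Proof.* For each $\varepsilon>0$ and all large $n$ we have $s_n<1$ and $V_{n+1}-\varepsilon\le(1-s_n)(V_n-\varepsilon)$. Iterate, noting that the products of the factors $1-s_n$ tend to zero. □

**Proposition 2.3** (convergence with one simulation): *Assume (A1–2) and*

- **(D1)** *$\sum|\Delta a_n|<\infty$ or $\Delta a_n=o(a_n)$;*
- **(D2)** *$\sum|\Delta b_n|<\infty$ or $\Delta b_n=o(a_n)$;*
- **(D3)** *$\{g(\theta_n)\}$ is a.s. bounded;*
- **(D4)** *$\{d_n\}$ and $\{r_n\}$ have period $M$, with (a) $\frac1M\sum_{n=1}^Mr_nd_n^T=\rho I$ for some $\rho>0$, and (b) $\sum_{n=1}^Mr_n=0$;*
- **(D5)** *$\{a_n/c_n^2\}$, $\{a_n|e_n|/c_n^2\}$ and $\{e_nr_n/c_n\}$ satisfy (B) a.s.*

*Then the iterates (1) converge to $\theta^*$ a.s.*

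These are the hypotheses of XWF in difference notation, except that their bound on $L(\theta_n)$ is redundant and has been omitted. The proof uses (D4) only through the boundedness of $d_n$ and of the partial sums of $r_n$ and $r_nd_n^T-\rho I$. It therefore covers nonperiodic sequences with these properties.

**Proposition 2.4** (convergence with two simulations): *Assume (A1–2), (D1), (D3), and (D4) without part (b). Then the iterates (2) converge to $\theta^*$ a.s. if and only if $\{e_nr_n/c_n\}$ satisfies (B) a.s.*

XWF print $e_n^+$ in this criterion. It must be read as $e_n$, since (2) depends on the noise only through $e_n^+-e_n^-$.

For normality, let $\mathcal F_n$ be generated by the iterates up to $\theta_n$, and consider the following conditions.

**(E1)** $a_n=a/n^\alpha$ and $c_n=c/n^\gamma$, with $a,c,\alpha,\gamma>0$.

**(E2)** $\alpha\le1$, $\beta:=\alpha-2\gamma>0$, $\alpha\le6\gamma$, and $1+2\gamma<2\alpha$.

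**(E3)** $\sum_{n=1}^Mr_n\otimes d_n\otimes d_n=0$.

**(E4)** The third derivative $L^{(3)}$ exists near $\theta^*$ and is continuous at $\theta^*$. The matrix $A=a\rho H-\frac12\beta_+I$ is positive definite, where $H=\nabla^2L(\theta^*)$, $\beta_+=\beta$ if $\alpha=1$, and $\beta_+=0$ otherwise.

**(E5)** A.s., $E(e_n\mid\mathcal F_n)=0$ and $E(e_n^2\mid\mathcal F_n)\to\sigma^2$. Also $\sup_nE|e_n|^{2+2\nu}<\infty$ for some $\nu>0$.

Define
$$Q=\frac1M\sum_{n=1}^Mr_nr_n^T,\qquad \tau=\frac1{6M}\sum_{n=1}^ML^{(3)}(\theta^*)[d_n,d_n,d_n]\,r_n. \tag{3}$$

**Proposition 2.5** (normality with one simulation): *Under (A1–2), (D3–4) and (E1–5), the iterates (1) satisfy $n^{\beta/2}(\theta_n-\theta^*)\to N(\mu,\Sigma)$ in distribution, where*
$$A\Sigma+\Sigma A=\frac{a^2\sigma^2}{c^2}Q,\qquad 
\mu=\begin{cases}0,&\alpha<6\gamma,\\ -ac^2A^{-1}\tau,&\alpha=6\gamma.\end{cases} \tag{4}$$

**Proposition 2.6** (normality with two simulations): *Proposition 2.5 also holds for the iterates (2), and for them (D4)(b) and (E3) can be dropped.*

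If $P$ is orthogonal and $a\rho P^THP=\operatorname{diag}(\lambda_i)$, then (4) gives
$$[P^T\Sigma P]_{ij}=a^2c^{-2}\sigma^2[P^TQP]_{ij}/(\lambda_i+\lambda_j-\beta_+),$$
which is the covariance in XWF. The mean is compared with theirs in Section 3.

Two hypotheses deserve comment. For normality XWF assume that $g$ is bounded. A global bound would contradict (A2), so we read this as a bound along the iterates, namely (D3). They state positivity of $A$ explicitly when $\alpha=1$. When $\alpha<1$ it is implicit, since (A2) gives $\lambda_i\ge0$ and their covariance formula divides by $2\lambda_i$.

## 3 SEQUENCES FROM ORTHOGONAL ARRAYS

XWF let $r_n=d_n$ run through the rows of an orthogonal array with entries $\pm1$. In an array of strength $t$, a product of at most $t$ columns sums to zero whenever some column occurs in it an odd number of times. Thus strength 2 gives (D4) with $\rho=1$, and strength 3 gives (E3).

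The $l$th coordinate of $\tau$ is
$$\tau_l=\frac1{6M}\sum_{i,j,k}L^{(3)}_{ijk}(\theta^*)\sum_{n=1}^Md_{ni}d_{nj}d_{nk}r_{nl}.$$
The formula printed in XWF, with its double sum taken over unordered pairs, keeps only the terms with $l\in\{i,j,k\}$. The other terms vanish for arrays of strength 4, but not in general.

For instance, every row of the eight-run array displayed by XWF has $d_{n1}d_{n2}d_{n3}d_{n4}=1$. The function
$$L(x)=\|x\|^2+\sin x_2\,\sin x_3\,\sin x_4,\qquad x\in\mathbb R^4,$$
satisfies (A1–2) with $\theta^*=0$ and $h_\delta=1$. Here $L^{(3)}(0)[d_n,d_n,d_n]=6d_{n1}$, so $\tau_1=1$, while the printed formula gives zero. Propositions 2.5 and 2.6 therefore correct the published mean in the boundary case $\alpha=6\gamma$.

## 4 CONCLUSION

Under the hypotheses of XWF, convergence follows from a single one-step inequality for a corrected squared error. Under (E1–5), a similar correction shows that the rescaled error is asymptotically a constant plus a linear function of the noise. As in XWF, boundedness of the iterates is an assumption, expressed by (D3).

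## APPENDIX

We translate so that $\theta^*=0$, and write $L_n=L(\theta_n)$ and $g_n=g(\theta_n)$. Unless expectations are taken, we work on a fixed sample path on which the hypotheses hold. The symbols $O$ and $o$ may depend on that path.

### Proof of Proposition 2.3

By (A2), $g(\theta)^T\theta\ge0$ everywhere. Hence, for each $\delta>0$,
$$g(\theta)^T\theta\ge h_\delta(\|\theta\|^2-\delta^2)\qquad\text{for all }\theta. \tag{5}$$
Together with (D3), this confines the iterates to a ball, on which $L$ is bounded and Lipschitz.

By (D1), (D2) and (D5), there are vectors $u_n\to0$ and scalars $w_n\to0$ with
$$b_ne_nr_n=\Delta u_n+o(a_n),\qquad q_n:=|\Delta a_n|+|\Delta b_n|+b_n^2(1+|e_n|)=\Delta w_n+o(a_n). \tag{6}$$
The mean value theorem and (A1) give
$$\Delta\theta_n=-b_nL_nr_n-a_nr_nd_n^Tg_n-b_ne_nr_n+o(a_n). \tag{7}$$
Thus $\Delta\theta_n\to0$ and $\Delta\theta_n=O(b_n(1+|e_n|))$. It follows that $\Delta g_n\to0$ and $b_n\Delta L_n=O(q_n)$, so
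$$\Delta(b_nL_n)=O(q_n),\qquad \Delta(a_ng_n)=O(q_n)+o(a_n). \tag{8}$$

The sums $R_n=\sum_{i<n}r_i$ and $S_n=\sum_{i<n}(r_id_i^T-\rho I)$ are bounded by (D4). Set
$$z_n=\theta_n+u_n+R_nb_nL_n+S_na_ng_n=\theta_n+o(1).$$
Apply the product rule $\Delta(X_nY_n)=(\Delta X_n)Y_n+X_{n+1}\Delta Y_n$. The terms containing $\Delta u_n$, $\Delta R_n$ and $\Delta S_n$ cancel the noise and the oscillation in (7), and (8) bounds the rest:
$$\begin{aligned}\Delta z_n&=-\rho a_ng_n+R_{n+1}\Delta(b_nL_n)+S_{n+1}\Delta(a_ng_n)+o(a_n)\\&=-\rho a_ng_n+O(q_n)+o(a_n).\end{aligned}$$
Take the inner product with the bounded vector $z_n+z_{n+1}=2\theta_n+o(1)$. For some constant $C$,
$$\Delta\|z_n\|^2\le-2\rho a_ng_n^T\theta_n+Cq_n+o(a_n). \tag{9}$$

Fix $\delta>0$ and put
$$V_n=\|z_n\|^2-Cw_n-\delta^2=\|\theta_n\|^2-\delta^2+o(1).$$
By (6), the increment of $-Cw_n$ cancels $Cq_n$ in (9) up to $o(a_n)$. Then (5) gives
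$$V_{n+1}\le(1-2\rho h_\delta a_n)V_n+o(a_n).$$
By Lemma 2.2, $\limsup\|\theta_n\|^2\le\delta^2$. Since $\delta$ is arbitrary, $\theta_n\to0$. □

### Proof of Proposition 2.4

For algorithm (2), expansion (7) holds without the term $b_nL_nr_n$. For sufficiency, delete all terms containing $L_n$ from the preceding proof and take $q_n=|\Delta a_n|$.

Conversely, if $\theta_n\to0$ then $g_n\to0$. The expansion then reads $b_ne_nr_n=-\Delta\theta_n+o(a_n)$, which is (B). □

### Proof of Proposition 2.5

By (1), $e_nr_n$ is $\mathcal F_{n+1}$-measurable. By (E1–2), $a_n$ and $b_n$ decrease and $\sum b_n^2<\infty$. The partial sums of $\sum b_ne_nr_n$ thus form an $L^2$-bounded martingale, and $\sum b_n^2(1+|e_n|)$ has finite mean. Both series converge a.s., so Proposition 2.3 gives $\theta_n\to0$ a.s.

Put $t_n=n^{-\alpha}$, $\kappa=a/c$ and $J_n=I-t_nA$. Let $2\lambda>0$ be the least eigenvalue of $A$. Choose $N\ge2$ with $t_N\|A\|\le1$, so that $\|J_n\|=1-2\lambda t_n$ in operator norm for $n\ge N$. We compare $x_n=(n-1)^{\beta/2}\theta_n$ with the linear process
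$$W_{n+1}=J_nW_n-\kappa\sqrt{t_n}\,e_nr_n,\qquad W_N=0.$$
Orthogonality gives $E\|W_{n+1}\|^2\le(1-\lambda t_n)E\|W_n\|^2+O(t_n)$, so $\sup_nE\|W_n\|^2<\infty$.

**1. Cancelling the oscillation.** Define
$$F_n(\theta,s)=\Big(L(\theta)+s\,d_n^TH\theta+\tfrac12s^2d_n^THd_n+\tfrac16s^3L^{(3)}(0)[d_n,d_n,d_n]\Big)r_n .$$
By (D4) and (E3), its average over a period is $\bar F(\theta,s)=s\rho H\theta+s^3\tau$. Since $g_n=H\theta_n+o(\|\theta_n\|)$ and $\nabla^2L(\theta_n)=H+O(\|\theta_n\|)$, Taylor's formula gives
$$L(\theta_n+c_nd_n)r_n=F_n(\theta_n,c_n)+o(c_n\|\theta_n\|+c_n^3). \tag{10}$$
Multiply (1) by $n^{\beta/2}$ and use the relations
$$n^{\beta/2}\theta_n=\big(1+\tfrac12\beta_+t_n+o(t_n)\big)x_n,\qquad b_nc_n=at_n,$$
$$n^{\beta/2}b_n=\kappa\sqrt{t_n},\qquad n^{\beta/2}b_nc_n^3=ac^2t_n\,n^{\alpha/2-3\gamma}.$$
With $\mu$ as in (4), the result is
$$x_{n+1}-\mu=J_n(x_n-\mu)-\kappa\sqrt{t_n}\big[(F_n-\bar F)(\theta_n,c_n)+e_nr_n\big]+o(t_n)(1+\|x_n\|). \tag{11}$$

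The functions $G_n=\sum_{i<n}(F_i-\bar F)$ are $C^1$ and periodic in $n$. They are therefore uniformly bounded and Lipschitz on bounded sets. Hence $k_n=\kappa\sqrt{t_n}\,G_n(\theta_n,c_n)$ tends to zero, and
$$\Delta k_n-\kappa\sqrt{t_n}(F_n-\bar F)(\theta_n,c_n)=O\big(\sqrt{t_n}\,(n^{-1}+\|\Delta\theta_n\|)\big)=o(t_n)(1+|e_n|). \tag{12}$$
The last equality holds because $\Delta\theta_n=O(b_n(1+|e_n|))$ and both $n^{-1}$ and $b_n$ are $o(\sqrt{t_n})$.

**2. Comparison with the linear process.** Let $v_n=x_n-\mu+k_n-W_n$ and $Y_n=1+\|W_n\|+|e_n|$. By (11) and (12),
$$v_{n+1}=J_nv_n+o(t_n)(\|v_n\|+Y_n).$$
So, for each $\varepsilon>0$ and all large $n$,
$$\|v_{n+1}\|\le(1-\lambda t_n)\|v_n\|+\varepsilon\lambda t_nY_n .$$
Define $\bar Y_{n+1}=(1-\lambda t_n)\bar Y_n+\lambda t_nY_n$ with $\bar Y_N=0$. Then $E\bar Y_n\le K:=\sup_iEY_i<\infty$. Lemma 2.2 gives $\limsup(\|v_n\|-\varepsilon\bar Y_n)\le0$ a.s. By Markov's inequality, for every $\eta>0$,
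$$\limsup_n\Pr(\|v_n\|>2\eta)\le\varepsilon K/\eta .$$
As $\varepsilon$ is arbitrary, $x_n-\mu-W_n\to0$ in probability.

**3. The limit of the linear process.** Write $W_n=\sum_{i=N}^{n-1}\xi_{n,i}$, where $\xi_{n,i}=-\kappa\sqrt{t_i}\,J_{n-1}\cdots J_{i+1}r_ie_i$. The sum $\Lambda_n=\sum_iE\|\xi_{n,i}\|^{2+2\nu}$ satisfies
$$\Lambda_{n+1}\le(1-\lambda t_n)\Lambda_n+O(t_n^{1+\nu}),$$
so $\Lambda_n\to0$ by Lemma 2.2. The conditional covariance $\Sigma_n=\sum_iE(\xi_{n,i}\xi_{n,i}^T\mid\mathcal F_i)$ satisfies
$$\Sigma_{n+1}=J_n\Sigma_nJ_n+\kappa^2\sigma^2t_nr_nr_n^T+o(t_n).$$
By (4), $\Sigma=J_n\Sigma J_n+\kappa^2\sigma^2t_nQ+o(t_n)$. Set
$$D_n=\Sigma_n-\Sigma-\kappa^2\sigma^2t_n\sum_{i<n}(r_ir_i^T-Q).$$
The last sum is bounded and $\Delta t_n=o(t_n)$, so $D_{n+1}=J_nD_nJ_n+o(t_n)$. Lemma 2.2 applied to $\|D_n\|$ gives $\Sigma_n\to\Sigma$ a.s.

Theorem 2.1 now yields $W_n\to N(0,\Sigma)$ in distribution. By step 2, $x_n$, and hence $n^{\beta/2}\theta_n$, has limit law $N(\mu,\Sigma)$. □

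### Proof of Proposition 2.6

The series $\sum b_ne_nr_n$ converges a.s. as before, so Proposition 2.4 gives $\theta_n\to0$ a.s. Taking the central difference in (10) replaces $F_n(\theta,s)$ by its odd part in $s$. This removes the terms of degrees 0 and 2, the only ones for which (D4)(b) and (E3) were used. The average $\bar F$ and the bound on $\Delta\theta_n$ are unchanged, so steps 1–3 apply as written. □

### The Other Forms of Condition (B)

The following equivalence, due to Wang, Chong, and Kulkarni (1996, 1997), was not used above. Call $\sum_{i\in I}a_i$ the *length* of an integer interval $I$. Let $\phi(T)$ be the upper limit of $\|\sum_{i\in I}a_i\xi_i\|$ over intervals of length at most $T$, as $\min I\to\infty$. The remaining conditions in XWF are these.

**(B1)** $\phi(T)=0$ for some $T>0$.

**(B2)** $\phi(T)/T\to0$ as $T\to0$.

**(B3)** For any $\varepsilon,\varepsilon'>0$ and any sequence of disjoint intervals $I_k$, eventually $\|\sum_{I_k}a_i\xi_i\|<\varepsilon\sum_{I_k}a_i+\varepsilon'$.

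**(B5)** The averages $\bar\xi_n=(1-a_n)\bar\xi_{n-1}+a_n\xi_n$, with $\bar\xi_0=0$, tend to zero.

Summing (B) over an interval gives (B1–3). Applying Lemma 2.2 to $\|\bar\xi_{n-1}-w_n\|$ gives (B5). Conversely, (B5) gives (B) with $w_n=\bar\xi_{n-1}$.

Condition (B2) implies (B1), because subdividing intervals gives $\phi(1)\le(1+2/T)\phi(T)$. Condition (B3) also implies (B1): if $\phi(1)>2\varepsilon>0$, infinitely many disjoint intervals violate (B3) with $\varepsilon'=\varepsilon$.

Finally, assume (B1). Cut a tail of the integers into consecutive intervals with lengths in $[T/2,T]$, and let $m_n$ be the $a$-weighted mean of $\xi$ on the interval containing $n$. Then $m_n\to0$. The partial sums of $a_n(\xi_n-m_n)$ along this tail vanish at the end of each interval, so by (B1) they tend to zero. This is (B). □
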